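# Finite length and pointwise convergence rates of tame averaged and proximal iterations in arbitrary norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study fixed point iterations whose map is averaged, or of proximal type, with respect to an arbitrary norm on $\mathbb R^n$. Assuming that the map has a fixed point and is definable in an o-minimal structure (for example, is semialgebraic), we show that every orbit has finite length and that the residual of the $k$-th iterate is $o(1/k)$. The general bound for such iterations is $O(1/\sqrt k)$. Under a Hölder error bound with rational exponent $\gamma\in(0,1)$, the residual is $O(k^{-1/(1-\gamma)})$, and this exponent is sharp. The norm need not be smooth, strictly convex or definable. The same conclusions hold for convergent orbits in any semiconvex metric equivalent to the Euclidean one, which locally includes Riemannian and Thompson metrics. All rates are asymptotic and depend on the instance. For definable problems that have a solution, the applications include: i) a Gauss–Seidel proximal block-decomposition method for weakly diagonally dominant inclusions that need not be monotone; ii) the proximal point method for accretive operators; and iii) damped value iteration for the ergodic equation of a stochastic game.

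## 1 Introduction

Many decomposition methods for optimization and equilibrium problems have the form $z_{k+1}=S(z_k)$, where $S$ does not increase some distance $d$. The residual $d(z_k,z_{k+1})$ measures how far the current iterate is from satisfying the optimality conditions.

Monteiro and Svaiter [20] analyzed block-decomposition methods for monotone inclusions and obtained two kinds of estimates. The first is an $O(1/k)$ bound for the ergodic mean, which also covers the alternating direction method of multipliers (ADMM). The second, valid under a strict stepsize condition, is a pointwise $O(1/\sqrt k)$ bound. Both rest on an inner product in which the problem is monotone. This leads to two questions. On a fixed problem of the kind met in applications, can the iterates really converge more slowly than $1/k$? And does the answer depend on the inner product?

The second question matters because many iterations are nonexpansive only in other geometries. Gauss–Seidel methods for diagonally dominant systems use block-maximum norms [4], value iteration uses the maximum norm [5], and order-preserving maps on cones use the Thompson metric [17]. Their fixed point sets can be nonconvex, which is impossible for a map of $\mathbb R^n$ that is nonexpansive for an inner product.

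For averaged maps in a general norm, the $O(1/\sqrt k)$ bound is due to Baillon and Bruck [2]. Cominetti, Soto and Vaisman [9] extended it, and Bravo and Cominetti [7] showed that it is tight. For splitting methods, lower bounds of essentially this order hold in infinite dimensions [12] and for finite-dimensional instances that depend on the horizon [8]. In Hilbert spaces, Borwein, Li and Tam [6] showed that a Hölder error bound with exponent $\gamma<1$ implies $\|z_k-z^*\|=O(k^{-\gamma/(2(1-\gamma))})$. Liu and Lourenço [19] treated more general error bounds, including those of definable maps. The residual exponent obtained in this way tends to $1/2$ as $\gamma\to0$. Finite length is known for definable gradient systems and descent methods [16, 1] and for definable sweeping processes [11]. Those arguments use a potential function or a moving set, and neither is available here.

We prove that, for definable averaged and proximal maps with a fixed point, orbits have finite length and the residual is $o(1/k)$ in every norm on $\mathbb R^n$. For convergent orbits, the norm can be replaced by a semiconvex metric. Under a Hölder error bound with rational exponent, we obtain twice the exponent of [6]. The inner product case, and hence the ADMM, is included, but our main point is that no inner product is needed.

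The guiding idea comes from Bénilan and Crandall [3]. Rescaling a trajectory of a homogeneous nonlinear evolution gives a nearby trajectory that runs on a different clock. A nonexpansive flow cannot separate the two, so the speed must be $O(1/t)$. A definable map usually has no scaling symmetry. We construct an approximate one along each orbit, with a different exponent at each time scale. The construction combines curve selection, in the spirit of [16], with the Lipschitz selection theorem of Fefferman and Shvartsman [15]. Its errors at different scales are orthogonal, which makes their sum small. The deformed orbit obeys a recursion with delays, which we analyze by a two-index comparison of the kind introduced by Crandall and Liggett [10].

The plan of the paper is the following. Section 2 collects the results quoted from the literature. Section 3 gives the framework and the main theorems. Section 4 constructs the deformation, and Section 5 uses it to prove the theorems. Section 6 presents applications. Section 7 shows that the rates are sharp and examines the assumptions.

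### 1.1 Notation

The Euclidean norm is $|\cdot|$, and $\operatorname{dist}$ is the Euclidean distance to a set, with $\operatorname{dist}(x,\emptyset)=\infty$. We write $t_+=\max\{t,0\}$ and $\Delta y_k=y_{k+1}-y_k$. For a sequence of vectors $u=(u_0,\dots,u_{T-1})$, we set
$$\|u\|_1=\frac1T\sum_k|u_k|,\qquad \|u\|_2=\Big(\frac1T\sum_k|u_k|^2\Big)^{1/2},\qquad \|u\|_\infty=\max_k|u_k|,$$
so that $\|u\|_1\le\|u\|_2\le\|u\|_\infty$.

## 2 Technical background

The two subsections below concern definable curves and Lipschitz selections.

### 2.1 Definable sets and curves

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under finite unions, complements, products and projections. Its members in $\mathbb R$ must be finite unions of points and intervals. We fix such a structure and call its members *definable*, or *tame*. A map is definable if its graph is. The semialgebraic sets form one example. A larger one contains the exponential and all restricted analytic functions.

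We use the following standard facts [13].

- **D.1** A set described by a first-order formula involving definable sets is definable.
- **D.2** A definable function $(0,s_0)\to\mathbb R$ is $C^1$ and monotone near $0$. A definable property that holds along a sequence $s\downarrow0$ holds for all small $s>0$.
- **D.3** A definable family of nonempty sets has a definable selection.
- **D.4** The domain of a definable map has a finite partition into definable $C^1$ submanifolds on each of which the map is $C^1$.

**Lemma 2.1.** *Let $w:(0,s_0)\to\mathbb R^n$ be definable, and let $m$ and $\kappa>0$ be rational. The following statements hold as $s\downarrow0$:*

*a) if $w$ is bounded, then $|w'|$ is integrable near $0$;*

*b) if $w=O(s^m)$, then $sw'-mw=o(s^m)$;*

*c) if $w=O(s^{m-\kappa})$, then $|sw'-mw|\le2\kappa|w|+o(s^m)$.*

*Proof.* It suffices to treat each coordinate. Statement a) follows from monotonicity. Let $u=w/s^m$, so that $sw'-mw=s^{m+1}u'$. If $u$ is bounded, then $s|u'|$ has a limit in $[0,\infty]$ by D.2, and this limit is zero by a). This proves b), and also c) for bounded $u$. In the remaining case of c), $|u|\to\infty$ and $s^{2\kappa}|u|\to0$. By D.2, the first function is decreasing and the second is increasing near $0$. Hence $-2\kappa\le su'/u\le0$, which gives c). ∎

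### 2.2 Lipschitz selections

**Theorem 2.2** ([15, Theorem 1.1]). *For every $n$ there is a constant $\Gamma\ge1$ with the following property. Let $L>0$, and let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has an $L$-Lipschitz selection, then $F$ has a $\Gamma L$-Lipschitz selection.*

It will be essential that $\Gamma$ depends on $n$ only.

## 3 The framework and the main results

This section states the main theorems and derives their global form for norms. We make the following assumptions.

- **A.1** $U\subset\mathbb R^n$ is convex, and $d$ is a metric on $U$ with $|x-x'|\le d(x,x')\le c|x-x'|$ for some $c\ge1$.
- **A.2** For some $M\ge0$, the function $d(x,x')+M(|x|^2+|x'|^2)$ is convex on $U\times U$.
- **A.3** $X\subset U$ is compact, $S:X\to U$ is definable, and $d(Sx,Sx')\le d(x,x')$ for $x,x'\in X$.
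- **A.4** One of the following holds:
  - a) (*averaged*) $S=(1-\alpha)I+\alpha N$, where $\alpha\in(0,1)$ and $N:X\to U$ is nonexpansive for $d$;
  - b) (*proximal*) $2d(Sx,Sx')\le d(x,Sx')+d(Sx,x')$ for $x,x'\in X$.

Three comments are in order. First, a suitable multiple of any norm satisfies A.1 and A.2 with $U=\mathbb R^n$ and $M=0$. Second, $d$ is not assumed to be definable. Third, A.2 and Jensen's inequality give
$$d\Big(\sum_i\pi_ix_i,\sum_i\pi_ix_i'\Big)\le\sum_i\pi_i\Big[d(x_i,x_i')+M|x_i-u|^2+M|x_i'-u'|^2\Big]\tag{1}$$
for all convex weights $\pi_i$, points $x_i,x'_i\in U$ and vectors $u,u'$.

An *orbit* is an infinite sequence in $X$ with $z_{k+1}=Sz_k$. We write
$$G=I-S,\qquad D_h(k)=d(z_k,z_{k+h}).$$
By A.3, $D_h(k)$ is nonincreasing in $k$. The residual is $D_1(k)$.

**Theorem 3.1.** *Under A.1–A.4, there are $s_0>0$ and a function $\varphi:(0,s_0]\to\mathbb R_+$, tending to zero at $0$, such that every orbit with $D_1(0)\le s\le s_0$ satisfies*
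$$\sum_{k\ge0}d(z_k,z_{k+1})\le\varphi(s).$$
*Consequently, every orbit whose residual tends to zero has finite length, converges to a fixed point, and satisfies $d(z_k,z_{k+1})=o(1/k)$.*

**Theorem 3.2.** *Under A.1–A.4, let an orbit converge to $z^*$, and suppose that*
$$\operatorname{dist}(z_k,\operatorname{Fix}S)=O\big(d(z_k,z_{k+1})^\gamma\big)\tag{2}$$
*for a rational $\gamma\in(0,1)$. Then*
$$d(z_k,z_{k+1})=O\big(k^{-1/(1-\gamma)}\big),\qquad d(z_k,z^*)=O\big(k^{-\gamma/(1-\gamma)}\big).\tag{3}$$

If $S$ is semialgebraic, the Łojasiewicz inequality gives (2) for some $\gamma$, so the residual is $O(k^{-1-\epsilon})$ for some $\epsilon>0$.

Both theorems are proved in Section 5. Assumption A.4 enters only through the next lemma, a variant of the random walk estimates in [2, 9, 10]. It shows that a small average velocity over $h$ steps leads to a small residual after $O(h^2)$ steps.

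**Lemma 3.3.** *There are $\theta\in(0,1/2]$ and $M'\ge0$, with $M'=0$ when $M=0$, such that the following holds. If an orbit satisfies $D_1(0)\le s$ and $D_h(0)\le hs/4$ for an integer $h\ge1$, then*
$$D_1(2k)\le0.47\,s+kM's^2\qquad\text{for }k=\lceil h^2/\theta\rceil.$$

*Proof.* We claim that, for all $j\ge1$ and $k\ge0$,
$$D_j(k+2)\le(1-2\theta)D_j(k)+\theta D_{j+1}(k)+\theta D_{j-1}(k)+M's^2.\tag{4}$$
Under A.4(b), this holds with $\theta=1/2$ and $M'=0$: take $x=z_k$, $x'=z_{k+j}$ and use monotonicity in $k$.

Under A.4(a), let $\theta=\alpha(1-\alpha)$ and $l=k+j$. The pair $(z_{k+2},z_{l+2})$ is the convex combination of
$$(z_k,z_l),\quad(Nz_k,Nz_{l+1}),\quad(Nz_{k+1},Nz_l),\quad(Nz_{k+1},Nz_{l+1})$$
with weights $(1-\alpha)^2,\theta,\theta,\alpha^2$. The first components lie within $2s/\alpha$ of $z_k$, and the second within $2s/\alpha$ of $z_l$. Thus (1) gives (4) with $M'=8M/\alpha^2$.

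Let $\mu=1-2\theta(1-\cos(\pi/2h))$, so that $0\le\mu\le1-2\theta/h^2$. Then
$$D_j(2k)\le js/4+hs\mu^k\sin(\pi j/2h)+kM's^2,\qquad0\le j\le h.$$
Indeed, this holds for $k=0$ because $D_j(0)\le js$, and for $j\in\{0,h\}$ by hypothesis. The other cases follow from (4) by induction. Now take $j=1$ and note that $1/4+(\pi/2)e^{-2}<0.47$. ∎

**Theorem 3.4.** *Let $d$ be induced by any norm on $\mathbb R^n$, and let $X$ be closed. Let $S:X\to X$ be definable and nonexpansive, satisfy A.4 with $U=\mathbb R^n$, and have a fixed point. Then every orbit has finite length, converges to a fixed point, and has residual $o(1/k)$. If (2) holds with a rational $\gamma\in(0,1)$, then so does (3).*

*Proof.* The orbit is bounded, so we may intersect $X$ with a large closed ball. After scaling the norm, A.1–A.4 hold with $M=0$. Boundedness also gives $D_h(0)/h\to0$. Hence Lemma 3.3, applied repeatedly to tails of the orbit, shows that the residual tends to zero. Now apply Theorems 3.1 and 3.2. ∎

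## 4 Approximate scaling of orbits

This section builds the substitute for a scaling symmetry. Subsection 4.1 defines the directions in which a point may be moved. Subsection 4.2 selects such directions along a sequence, and Subsection 4.3 turns them into a finite deformation.

Throughout, $B\ge2$ is an integer, and
$$\kappa=1/B,\qquad m_b=1-b\kappa\quad(0\le b\le B),\qquad Z_s=\{z\in X:|Gz|\le2s\}.$$

### 4.1 Admissible directions

Apply D.4 to $G$. For $z\in X$, let $\mathcal T_z$ be the tangent space of the piece containing $z$, and let $G'(z)$ be the differential of $G$ along that piece. For $z\in Z_s$, define
$$K_0(s,z)=\{e\in\mathcal T_z:\ |e|\le1,\ |G'(z)e-Gz|\le\kappa s\}.$$
Thus a small move of size $\delta$ in such a direction multiplies $G$ by approximately $1+\delta$.

For $0\le b<B$, let $K_{b+1}(s,z)$ consist of the vectors $e\in K_b(s,z)$ with the following extension property. Whenever $x_1,\dots,x_{2^n}\in Z_s$ satisfy $|x_i-z|\le2s^{m_{b+1}}$, there are $e_i\in K_b(s,x_i)$ such that, with $x_0=z$ and $e_0=e$,
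$$|e_i-e_j-m_b(x_i-x_j)|\le\kappa\big(2|x_i-x_j|+s^{m_b}\big),\qquad0\le i,j\le2^n.\tag{5}$$

These sets form definable families by D.1. They are compact and convex, because $K_{b+1}(s,z)$ is an intersection of projections of compact convex sets.

**Lemma 4.1.** *If $z(s)\in Z_s$ is a definable curve and $0\le b\le B$, then $sz'(s)\in K_b(s,z(s))$ for all small $s$.*

*Proof.* We argue by induction on $b$, for all curves at once. For small $s$, the curve is $C^1$ and lies in one piece of the partition. Lemma 2.1(b), applied to $z(s)$ with $m=0$ and to $G(z(s))$ with $m=1$, proves the case $b=0$.

Suppose the claim holds for $b$ and fails for $b+1$ along $z(s)$. By D.2 and D.3, there are definable curves $x_i(s)\in Z_s$, with $|x_i(s)-z(s)|\le2s^{m_{b+1}}$, for which $e_0=sz'(s)$ has no extension satisfying (5). By induction, $e_i=sx_i'(s)$ belongs to $K_b(s,x_i(s))$ for small $s$. Lemma 2.1(c), applied to $x_i-x_j$ with $m=m_b$, shows that these vectors satisfy (5) for small $s$. This is a contradiction. ∎

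### 4.2 Selection along a sequence

Define
$$H=\lfloor s^{-\kappa/2}\rfloor,\qquad h_b=H^{2b}.$$
From now on, $s$ is small enough that $H\ge2$ and
$$\tfrac12s^{m_b}\le sh_b\le s^{m_b},\qquad0\le b\le B.\tag{6}$$
Let $0\le q<B$, and let $T$ be a multiple of $h_q$ with $h_q\le T\le h_{q+1}$. The *nodes of level $b$* are the multiples of $h_b$ in $[0,T]$ if $b\le q$, and the points $0,T$ if $b>q$.

Let $P_b$ replace a sequence indexed by $0,\dots,T-1$ by its average on each block $\{t,\dots,t'-1\}$ between consecutive nodes $t<t'$ of level $b$. The $P_b$ are orthogonal projections with decreasing ranges, and $P_0=I$. Hence the projections $P_b-P_{b+1}$ are mutually orthogonal. Set
$$\mathcal P=\kappa\sum_{b=1}^BP_b.$$

The next result is the key step. It applies to arbitrary sequences with small increments.

**Proposition 4.2.** *Let $y_0,\dots,y_T\in Z_s$ satisfy $\|\Delta y\|_\infty\le2s$, and let $E_0\in K_B(s,y_0)$ and $E_T\in K_B(s,y_T)$. Then there are $E_k\in K_0(s,y_k)$, $0<k<T$, such that*
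$$\Delta E=\Delta y-\mathcal P\Delta y+\frac{E_T-E_0}T+r,\qquad\|r\|_\infty\le12\Gamma s,\quad\|r\|_2\le12\Gamma\sqrt\kappa\,s.\tag{7}$$

*Proof.* By downward induction on $b$, we define $E_k\in K_b(s,y_k)$ at the nodes of level $b$, keeping the values already chosen. Nothing is needed for $b>q$.

Let $b\le q$, let $t<t'$ be consecutive nodes of level $b+1$, and let $J$ be the set of nodes of level $b$ in $[t,t']$. Define
$$F(t)=\{E_t-m_by_t\},\qquad F(k)=K_b(s,y_k)-m_by_k\quad(k\in J\setminus\{t\}).$$
By (6), $|y_k-y_t|\le2s^{m_{b+1}}$ on $J$. Also, for distinct $k,k'\in J$,
$$\kappa\big(2|y_k-y_{k'}|+s^{m_b}\big)\le6\kappa s|k-k'|.$$
Since $E_t\in K_{b+1}(s,y_t)$, the restriction of $F$ to any set of at most $2^n$ points has a $6\kappa s$-Lipschitz selection. In particular, $F$ has nonempty values. Theorem 2.2 gives a selection $f$ on $J$ with Lipschitz constant $L=6\Gamma\kappa s$. Using $t'$ in place of $t$ gives a second such map $g$, with $g(t')=E_{t'}-m_by_{t'}$.

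Let $\chi_k=(k-t)/(t'-t)$ and set
$$E_k=m_by_k+(1-\chi_k)f(k)+\chi_kg(k),\qquad k\in J.$$
This preserves $E_t$ and $E_{t'}$, and $E_k\in K_b(s,y_k)$ by convexity. The difference between $E_k-m_by_k$ and its affine interpolant on $[t,t']$ is
$$(1-\chi_k)\big(f(k)-f(t)\big)+\chi_k\big(g(k)-g(t')\big).$$
This function is $2L$-Lipschitz, because $|f(k)-f(t)|+|g(k)-g(t')|\le L(t'-t)$. Therefore, once the construction is complete,
$$r_b:=(P_b-P_{b+1})(\Delta E-m_b\Delta y)\quad\text{satisfies}\quad\|r_b\|_\infty\le12\Gamma\kappa s.$$

Let $r=\sum_{b<B}r_b$. The identity in (7) follows from $P_B\Delta E=(E_T-E_0)/T$ and
$$\sum_{b<B}m_b(P_b-P_{b+1})=I-\mathcal P.$$
The first bound in (7) follows from the triangle inequality, and the second from the orthogonality of the $B$ sequences $r_b$. ∎

### 4.3 A finite deformation

We say that $(s,\ell)$ *controls* an orbit if $D_1(0)\le s\le\ell\le\kappa/8$ and, for all $k,h\ge0$:

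- **C.1** $D_h(k)\le\ell+\kappa sh$;
- **C.2** if $y\in Z_s$ and $|y-z_k|\le\ell/4$, then $K_B(s,y)$ contains a vector of norm at most $\ell$.

Such a pair also controls every tail of the orbit.

Given $(s,\ell)$, let $T_0=\lceil\ell/(\kappa s)\rceil$, which is less than $h_B$ by (6). Let $q$ be the largest index with $h_q\le T_0$, and let $T$ be the least multiple of $h_q$ with $T\ge T_0$. Then $q$ and $T$ are as in Subsection 4.2, and
$$\ell/(\kappa s)\le T\le4\ell/(\kappa s).\tag{8}$$

**Lemma 4.3.** *Let $C_1=12\Gamma+7$. If $(s,\ell)$ controls $\{z_k\}$ and $0\le\delta\le\kappa/C_1$, then there are $y_0,\dots,y_T\in X$ such that*
$$|y_0-z_0|\le2\delta\ell,\qquad|y_T-z_T|\le2\delta\ell,\tag{9}$$
$$\|\Delta y-\Delta z\|_\infty\le C_1\delta s,\qquad\max_{0\le k\le T}|Gy_k-Gz_k|\le C_1\delta s,\tag{10}$$
$$\|\Delta y+Gy+\delta\mathcal P\Delta z\|_2\le C_1\sqrt\kappa\,\delta s.\tag{11}$$

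*Proof.* Fix $\bar\delta\in[0,\kappa/C_1]$. The pairs $(\delta,y)\in[0,\bar\delta]\times X^{T+1}$ satisfying (9)–(11) form a compact set containing $(0,z)$. Take a pair with $\delta$ maximal, and suppose that $\delta<\bar\delta$.

By (10), $y_k\in Z_s$ and $\|\Delta y\|_\infty\le2s$. By (9) and C.2, Proposition 4.2 applies with $|E_0|,|E_T|\le\ell$. In particular, $|E_T-E_0|/T\le2\kappa s$ by (8).

Increase $\delta$ at unit speed, and move each $y_k$ along a $C^1$ curve in its piece of $X$ with initial velocity $E_k$. The vectors in (9) have derivatives of norm at most $\ell$. Those in (10) have derivatives of norm at most $(12\Gamma+6)s$ and $3s$. The derivative of the sequence in (11) is
$$(\Delta y+Gy)+\mathcal P(\Delta z-\Delta y)+\frac{E_T-E_0}T+\big(G'(y)E-Gy\big)+r.$$
Since $\Delta z+Gz=0$ and $C_1\delta\le\kappa$, its norm $\|\cdot\|_2$ is at most
$$2\kappa s+\kappa s+2\kappa s+\kappa s+12\Gamma\sqrt\kappa\,s<C_1\sqrt\kappa\,s.$$
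In every case, the right-hand side grows at a strictly larger rate. Hence (9)–(11) remain true after a small move, contradicting maximality. ∎

## 5 Convergence rate analysis

We first compare an orbit with its deformation. We then bound the number of iterations needed to halve the residual, and deduce the main theorems.

### 5.1 Comparison of time scales

Let $\sigma_b(k)=D_{h_b}(k)/h_b$ be the speed of the orbit at time scale $h_b$. The next result bounds this speed by the earlier speeds at coarser scales.

**Proposition 5.1.** *Let $C_2=C_1+11$. If $s$ is small enough in terms of $B,n,c,M$, and $(s,\ell)$ controls the orbit, then*
$$a\kappa\,\sigma_a(T)\le2c\Big(\kappa\sum_{b=a+1}^{q-1}\sigma_b(0)+C_2\sqrt\kappa\,s\Big),\qquad1\le a\le q-1.\tag{12}$$

*Proof.* Let $\beta=a\kappa$ and $\delta=h_a/(\beta(T-h_a))$. Since $h_a\le T/H^2$, we have
$$h_a\le\delta T\le2h_a/\beta,\tag{13}$$
and $\delta\le\kappa/C_1$ for small $s$. Take $y$ from Lemma 4.3, and put $y_k=y_0$ for $k<0$.

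*Step 1: $y$ satisfies a recursion with delays.* For $1\le b\le a$, let $\tau_b=H^{2b-1}$ and
$$(Q_bu)_k=\frac1{\tau_b}\sum_{j=k-\tau_b+1}^ku_j,$$
where $u_j=0$ for $j<0$. The operator $Q_b$ does not increase $\|\cdot\|_1$ or $\|\cdot\|_\infty$. For $u=\Delta z$, write
$$(P_b-Q_b)u=(I-Q_b)P_bu+Q_b(P_b-P_{b-1})u+Q_b(P_{b-1}-I)u.$$
The first term is bounded by $2s$ and vanishes outside a fraction $1/H$ of the indices. The third is bounded by $4s/H$, since only two incomplete blocks of level $b-1$ can contribute to each average. For the middle terms, we use orthogonality and the Cauchy–Schwarz inequality. This gives
$$\kappa\sum_{b=1}^a\|(P_b-Q_b)\Delta z\|_1\le\sqrt\kappa\,s+6s/H.\tag{14}$$

Define $e=\Delta y+Gy+\delta\kappa\sum_{b=1}^aQ_b\Delta y$. Then
$$e=(\Delta y+Gy+\delta\mathcal P\Delta z)+\delta\kappa\sum_{b=1}^a\big[Q_b(\Delta y-\Delta z)+(Q_b-P_b)\Delta z\big]-\delta\kappa\sum_{b=a+1}^BP_b\Delta z.$$
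For $b\le q$, we have $\|P_b\Delta z\|_\infty\le\sigma_b(0)\le s$. For $b>q$, C.1 and (8) give $\|P_b\Delta z\|_\infty\le2\kappa s$. Hence, if $6/H\le\kappa$, relations (10), (11) and (14) yield
$$\|e\|_1\le\delta\Big(\kappa\sum_{b=a+1}^{q-1}\sigma_b(0)+(C_1+6)\sqrt\kappa\,s\Big).\tag{15}$$
With $p_b=\delta\kappa/\tau_b$ and $p=\sum_{b=1}^ap_b$, the definition of $e$ reads
$$(1+p)\,y_{k+1}=Sy_k+\sum_{b=1}^ap_b\,y_{k+1-\tau_b}+e_k,\qquad0\le k<T.\tag{16}$$
Note that $\sum_bp_b\tau_b=\delta\beta$ and $\sum_bp_b\tau_b^2\le\delta\tau_a$.

*Step 2: $y$ follows $z$ on a slower clock.* We have $|y_{k+1-\tau_b}-Sy_k|\le2s\tau_b$ and $s\tau_a\le1/H$. Apply (1) with $u=Sy_k$ to the convex combination in (16), and use A.1 and A.3. For $0\le k<T$ and $j\ge0$, this gives
$$d(y_{k+1},z_{j+1})\le\frac{d(y_k,z_j)+\sum_bp_b\,d(y_{k+1-\tau_b},z_{j+1})}{1+p}+\varepsilon_k,\tag{17}$$
where $\varepsilon_k=c|e_k|+4M\delta s/H$.

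Let $\lambda=1/(1+\delta\beta)=1-h_a/T$ and $v=2\delta\tau_a$. We claim that, for all integers $k\le T$ and $j\ge0$,
$$d(y_k,z_j)\le d(y_0,z_0)+\sum_{0\le i<k}\varepsilon_i+4cs\sqrt{(j-\lambda k)^2+vk_+}.\tag{18}$$
For $k\le0$, this follows from $d(z_0,z_j)\le sj$. For $k>0$ and $j=0$, it follows from $d(y_k,y_0)\le2csk$ and $\lambda\ge1/2$.

For the other cases, use induction on the first index. In (17), passing from the pair $(k+1,j+1)$ to a pair on the right changes the quantity $j-\lambda k$ by $-(1-\lambda)$ with weight $1/(1+p)$, and by $\lambda\tau_b$ with weight $p_b/(1+p)$. This change has mean zero, and its second moment is at most $\delta^2+\delta\tau_a\le v$. Moreover, the first index decreases by at least one. Concavity of the square root now proves (18).

*Step 3: conclusion.* Take $k=T$ and $j=\lambda T=T-h_a$ in (18). Using (9) at both endpoints, we obtain
$$h_a\sigma_a(T)\le d(z_{T-h_a},z_T)\le4c\delta\ell+cT\|e\|_1+\frac{4M\delta Ts}H+4cs\sqrt{2\delta\tau_aT}.$$
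Dividing by $\delta T$ and using (8) and (13) gives
$$\frac\beta2\sigma_a(T)\le4c\kappa s+\frac{c\|e\|_1}\delta+\frac{4Ms}H+4cs\sqrt{2/H}.$$
For small $s$, the last two terms add up to at most $c\kappa s$. Together with (15), this proves (12). ∎

### 5.2 Halving the residual

**Proposition 5.2.** *For every $\gamma\in(0,1)$ there are $B$, $C_3$ and $s_*>0$ with the following property. If $s\le s_*$, $\ell\ge s^\gamma$ and $(s,\ell)$ controls an orbit, then $D_1(k)\le s/2$ for some $1\le k\le C_3\ell/s$.*

*Proof.* Let $\beta_0=(1-\gamma)/4$ and $\Lambda=2c/\beta_0$. Since $C_2$ does not depend on $B$, we can choose integers $B$ and $J$ with
$$\kappa\le\beta_0/2,\qquad e^{2\Lambda}\big(2^{-J}+2\Lambda C_2\sqrt\kappa\big)\le1/4.$$
Let $a_0=\lceil\beta_0/\kappa\rceil$. From $h_{q+1}\ge T\ge s^{\gamma-1}$ and (6), we get $(q+1)\kappa\ge4\beta_0$. Hence $a_0\le q-1$. Define
$$W(k)=\max_{a_0\le a\le q-1}e^{2\Lambda\kappa a}\sigma_a(k).$$
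Apply (12) to the tail starting at $k$. Since $\Lambda\kappa\sum_{i\ge1}e^{-2\Lambda\kappa i}\le1/2$, we obtain
$$W(k+T)\le\tfrac12W(k)+e^{2\Lambda}\Lambda C_2\sqrt\kappa\,s.$$
As $W(0)\le e^{2\Lambda}s$, it follows that $\sigma_{a_0}(JT)\le W(JT)\le s/4$.

Now apply Lemma 3.3 to the tail starting at $JT$, with $h=h_{a_0}$. Since $h^2\le s^{-3\beta_0}=o(1/s)$, the residual is at most $s/2$ after $2\lceil h^2/\theta\rceil$ further steps, provided that $s$ is small. Finally, $h^2\le s^{\gamma-1}\le\ell/s$, so (8) gives the required bound on the total number of steps. ∎

### 5.3 Proofs of the main theorems

*Proof of Theorem 3.1.* If $S$ has no fixed point, the residual is bounded away from zero on $X$ and there is nothing to prove. Otherwise, every $Z_s$ is nonempty. Take $B$ from Proposition 5.2 with $\gamma=1/2$, let $\eta=\kappa/(2c)$, and define
$$\psi(s,z)=\min\{1,\operatorname{dist}(0,K_B(s,z))\}+2c\operatorname{dist}(z,Z_{\eta s}),\qquad\ell(s)=\sqrt s+\sup_{z\in Z_s}\psi(s,z).$$
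By D.3, there is a definable curve $z(s)\in Z_s$ on which $\psi$ is at least half its supremum. Lemma 4.1 gives, for small $s$,
$$\ell(s)\le\sqrt s+2s|z'(s)|+4c\int_{\eta s}^s|z'(t)|\,dt.$$
By Lemma 2.1(a) and Fubini's theorem, $\ell(s)/s$ is integrable near $0$. By D.2, $\ell$ is therefore nondecreasing near $0$ and tends to zero. Consequently,
$$\varphi(s):=C_3\sum_{j\ge0}\ell(2^{-j}s)\le\frac{C_3}{\log2}\int_0^{2s}\frac{\ell(t)}t\,dt\longrightarrow0\qquad(s\downarrow0).$$

For small $s$, the pair $(s,\ell(s))$ controls every orbit with $D_1(0)\le s$. Indeed, C.2 follows from the first term of $\psi$. For C.1, let $x$ be a point of $Z_{\eta s}$ nearest to $z_k$. Then $d(x,Sx)\le\kappa s$, so A.3 gives $d(z_{i+1},x)\le d(z_i,x)+\kappa s$. Hence
$$D_h(k)\le2d(z_k,x)+\kappa sh\le\ell(s)+\kappa sh.$$

By Proposition 5.2, the orbit travels a length of at most $C_3\ell(s)$ before its residual falls to $s/2$. Repeating the argument bounds its total length by $\varphi(s)$. The last assertion follows because $X$ is compact, $S$ is continuous, and a nonincreasing summable sequence is $o(1/k)$. ∎

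*Proof of Theorem 3.2.* For every fixed point $x$, we have $d(z^*,x)\le d(z_k,x)$, and hence $d(z_k,z^*)\le2d(z_k,x)$. After discarding finitely many iterates, (2) therefore gives
$$d(z_k,z^*)\le R\,D_1(k)^\gamma\tag{19}$$
for some $R\ge1$. Take $B$ from Proposition 5.2, and let $\ell=4Rs^\gamma$.

For small $s$, the pair $(s,\ell)$ controls every tail whose residual is at most $s$. Condition C.1 follows from (19). Suppose C.2 failed for arbitrarily small $s$. Then D.2 and D.3 would give a definable curve $y(s)\in Z_s$ with
$$|y(s)-z^*|\le2Rs^\gamma,\qquad\operatorname{dist}(0,K_B(s,y(s)))>4Rs^\gamma.$$
But Lemma 2.1(b) gives $|sy'(s)|\le(2\gamma R+o(1))s^\gamma$, contradicting Lemma 4.1.

Proposition 5.2 now shows that the residual falls from $s$ to $s/2$ in $O(s^{\gamma-1})$ iterations. Summing over dyadic values, it is at most $s$ after $O(s^{\gamma-1})$ iterations in total. This is the first estimate in (3). The second follows from (19). ∎

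## 6 Specific instances of the framework

This section checks the assumptions for four classes of methods. In each case, the sharper rates (3) also hold under the error bound (2).

### 6.1 A block-decomposition method without joint monotonicity

Consider the problem of finding $x=(x_1,\dots,x_p)$, with $x_i\in\mathbb R^{n_i}$, such that
$$0\in F_i(x)+A_i(x_i),\qquad i=1,\dots,p.\tag{20}$$
Given weights $w_i>0$, let $\|x\|=\max_i|x_i|/w_i$. We assume the following.

- **B.1** The everywhere defined maps $F_i$ and the point-to-set operators $A_i$ are definable, and (20) has a solution.
- **B.2** With the other blocks fixed, $x_i\mapsto F_i(x)+A_i(x_i)$ is maximal monotone and $\mu_i$-strongly monotone, where $\mu_i\ge0$.
- **B.3** $|F_i(x)-F_i(x')|\le\mu_iw_i\|x-x'\|$ whenever $x_i=x_i'$.

If $F_i$ is $L_{ij}$-Lipschitz in block $j$, then B.3 follows from the weak diagonal dominance condition $\sum_{j\ne i}L_{ij}w_j\le\mu_iw_i$. Strict dominance gives the classical contraction case [4].

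These assumptions do not imply joint monotonicity. For example, they hold for $F(x)=(0,0,x_3-\max\{x_1,x_2\})$ and $A_i=0$. The solution set is then nonconvex, so $F$ is not monotone for any inner product.

**Gauss–Seidel proximal method:**

0) Choose $x^0$ and $\lambda>0$, and set $k=1$.

1) For $i=1,\dots,p$, find $x_i^k$ such that
$$0\in\lambda\big[F_i(x_1^k,\dots,x_i^k,x_{i+1}^{k-1},\dots,x_p^{k-1})+A_i(x_i^k)\big]+x_i^k-x_i^{k-1}.$$

2) Increase $k$ by one and return to step 1.

For $p=2$, these are the subproblems of the exact block-decomposition method in [20], used here without the extragradient correction.

**Theorem 6.1.** *Under B.1–B.3, for every $\lambda>0$, the sequence $\{x^k\}$ has finite length and converges to a solution of (20). Moreover,*
$$\operatorname{dist}\big(0,F_i(x^k)+A_i(x_i^k)\big)=o(1/k),\qquad i=1,\dots,p.$$

*Proof.* Let $S_i$ be the map that updates block $i$. Given $x,x'$, let $R=w_i\|x-x'\|$. Let $u$ and $u^+$ be the differences of their $i$-th blocks before and after the update. By B.2 and B.3,
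$$\langle u-u^+,u^+\rangle\ge\lambda\mu_i|u^+|\,(|u^+|-R).$$
With $\eta=1/(1+\lambda\mu_i)$, this gives
$$\begin{aligned}|u^++\eta(u^+-u)|^2&=(1-\eta^2)|u^+|^2+\eta^2|u|^2-2\eta(1+\eta)\langle u-u^+,u^+\rangle\\&\le(1-\eta^2)\big(2R|u^+|-|u^+|^2\big)+\eta^2R^2\le R^2.\end{aligned}$$
Thus $S_i+\eta(S_i-I)$ is nonexpansive for $\|\cdot\|$, so $S_i$ is averaged.

Compositions of averaged maps are averaged in any norm. Indeed, if $S'=(1-\alpha')I+\alpha'N'$ and $S''=(1-\alpha'')I+\alpha''N''$, then
$$S''S'=(1-\alpha'')(1-\alpha')I+(1-\alpha'')\alpha'N'+\alpha''N''S'.$$
Hence Theorem 3.4 applies to the definable map $S_p\cdots S_1$, whose fixed points are the solutions of (20). By step 1 and B.3, the distance in the statement is at most $(\lambda^{-1}+\mu_i)w_i\|x^k-x^{k-1}\|$. ∎

### 6.2 The proximal point method for accretive operators

An operator $A$ on $(\mathbb R^n,\|\cdot\|)$ is *accretive* if $\|x-x'\|\le\|x-x'+t(v-v')\|$ for all $v\in A(x)$, $v'\in A(x')$ and $t\ge0$.

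**Theorem 6.2.** *Let $A$ be definable and accretive for some norm, and have a zero. Let $\lambda>0$ be such that $I+\lambda A$ is surjective. Then the sequence $z_{k+1}=(I+\lambda A)^{-1}z_k$ has finite length, and $\operatorname{dist}(0,A(z_k))=o(1/k)$.*

*Proof.* Accretivity with $t=\lambda$ shows that the resolvent is single-valued and nonexpansive. With $t=\lambda/2$, it gives
$$2\|Sx-Sx'\|\le\|(x-Sx')+(Sx-x')\|,$$
and hence A.4(b). Apply Theorem 3.4, noting that $(z_{k-1}-z_k)/\lambda\in A(z_k)$. ∎

The Euclidean case of Theorem 3.4 contains the ADMM for $\min\{f(y)+g(w):Cy+Dw=b\}$. Suppose that $f,g$ are definable, proper, closed and convex, that a KKT point exists, and that the subproblems are solvable. Let $\rho$ be the penalty, $x_k$ the multiplier and $y_k$ the block updated last, with the sign convention of [20]. For $k\ge1$, the sequence $u_k=x_k+\rho Cy_k$ is an orbit of the dual Douglas–Rachford map [14], which is averaged and definable. Both $x_k$ and $\rho Cy_k$ are nonexpansive functions of $u_k$. Hence the primal and dual residuals $(x_{k-1}-x_k)/\rho$ and $\rho D^*C(y_k-y_{k-1})$ are $o(1/k)$.

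### 6.3 Damped value iteration

Let $\Psi:\mathbb R^n\to\mathbb R^n$ be order-preserving and satisfy $\Psi(v+t\mathbf 1)=\Psi(v)+t\mathbf 1$. Shapley operators of zero-sum stochastic games have these properties. They are semialgebraic when the state and action sets are finite [5].

**Theorem 6.3.** *Suppose that $\Psi$ is definable and that the ergodic equation $\Psi(u)=u+\chi\mathbf 1$ has a solution $(u,\chi)$. For $\alpha\in(0,1)$, the iteration $v_{k+1}=(1-\alpha)v_k+\alpha\Psi(v_k)$ satisfies*
$$\max_i|\Psi_i(v_k)-(v_k)_i-\chi|=o(1/k).$$

*Proof.* The map induced by $\Psi$ on $\mathbb R^n/\mathbb R\mathbf 1$ has a fixed point and is nonexpansive for the norm $\max_iv_i-\min_iv_i$. By Theorem 3.4, this norm of $\Psi(v_k)-v_k$ is $o(1/k)$. For any $v$, consider coordinates at which $v-u$ is largest and smallest. Order preservation shows that $\Psi_i(v)-v_i$ is at most $\chi$ at the first and at least $\chi$ at the second. The result follows. ∎

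### 6.4 Cones and manifolds

**Theorem 6.4.** *In each of the following settings, suppose that an orbit of $S$ converges to a point $z^*$ of the domain. Then it has finite length and residual $o(1/k)$.*

*a) $\mathcal K$ is a closed pointed convex cone with nonempty interior, and $S=(1-\alpha)I+\alpha\Psi$ with $\alpha\in(0,1)$. Here $\Psi:\operatorname{int}\mathcal K\to\operatorname{int}\mathcal K$ is definable, order-preserving, and satisfies $\Psi(tx)\preceq t\Psi(x)$ for $t\ge1$.*

*b) $S$ is an everywhere defined resolvent of a monotone vector field on a smooth Hadamard manifold, and is definable near $z^*$ in some smooth chart.*

*Proof.* In a), both $\Psi$ and $S$ are nonexpansive for the Thompson metric [17]
$$d(x,x')=\sup\{|\log f(x)-\log f(x')|:\ f\in\mathcal K^*,\ f(z^*)=1\}.$$
Thus A.4(a) holds. The functionals in the supremum form a compact spanning set.

In b), $S$ is nonexpansive for the Riemannian distance [18]. Suppose $Sx\ne Sx'$, and apply the gradient inequality to the geodesically convex functions $d(\cdot,Sx')$ at $Sx$ and $d(Sx,\cdot)$ at $Sx'$. Adding the results gives A.4(b), because monotonicity makes the sum of the two linear terms nonnegative. Near $(z^*,z^*)$, we have $d(x,x')=|\Phi(x,x')|$, where the smooth map $\Phi$ expresses $\exp_x^{-1}x'$ in an orthonormal frame.

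In both cases, on a small ball $U$ about $z^*$, the metric is equivalent to the Euclidean one and is a supremum of functions with uniformly bounded Hessians. Hence a multiple of $d$ satisfies A.1 and A.2. Take for $X$ a smaller closed ball, and apply Theorem 3.1 to a tail of the orbit. ∎

## 7 Sharpness of the results

The examples below show that the exponents are optimal and that none of the three hypotheses on $S$ can be removed. All use the Euclidean metric.

**The exponents.** For rational $p>1$, the map $S(z)=z-z^p/p$ on $[0,1]$ is semialgebraic and averaged, and satisfies (2) with $\gamma=1/p$. If $z_0>0$, the increments of $z_k^{1-p}$ converge to $(p-1)/p$. Hence both estimates in (3) are attained. Letting $p\to\infty$ shows that no rate $O(k^{-1-\epsilon})$ with a fixed $\epsilon>0$ holds for all semialgebraic maps.

**Assumption A.4.** The map $S(z)=-(z-z^3/3)$ is nonexpansive on $[-1,1]$. Its nonzero orbits converge to $0$ with residual of exact order $k^{-1/2}$.

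**Nonexpansiveness.** On the disc $|z|\le1/2$ in $\mathbb C$, let $S(z)=z(1+i|z|^2-|z|^4)$. Then
$$|Sz|^2=|z|^2(1-|z|^4+|z|^8),\qquad|Sz|^2+\tfrac12|z-Sz|^2\le|z|^2.$$
This polynomial map therefore satisfies a Fejér inequality of the kind behind the pointwise estimates in [20, 6]. Yet its nonzero orbits have $|z_k|\asymp k^{-1/4}$ and residual of order $k^{-3/4}$, so they have infinite length.

**Definability.** For $r>0$, define a Lipschitz field on $\mathbb C$, vanishing for $|z|\le r/2$, by
$$V_r(z)=\Big[r\big(\log(2|z|/r)\big)_++i\,(|z|-r)_+\Big]\frac z{|z|}.$$
Consider the symmetric part of its Jacobian in the polar frame. For $|z|<r$, it is diagonal and nonnegative wherever it exists. For $|z|>r$, its diagonal entries are at least $r/(2|z|)$ and its off-diagonal entry equals $r/(2|z|)$. Hence $V_r$ is monotone.

Let $r_0=1/8$, $\omega_j=r_{j-1}^{\,j}$ and $r_j=\omega_j^3$. The continuous monotone field $V=\sum_{j\ge1}\omega_jV_{r_j}$ vanishes only at $0$ and satisfies $|V(z)|\le|z|/2$. A nonzero orbit of $(I+V)^{-1}$ therefore converges to $0$, and its modulus is divided by at most $3/2$ at each step.

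On the annulus $r_{j-1}/8\le|z|\le r_{j-1}/2$, we have $V(z)=(a+iw)z$ with $0\le a=O(\omega_j^2)$ and $w\asymp\omega_j$. For large $j$, the orbit spends $\Omega(\omega_j^{-2})$ steps there, each of length $\Omega(\omega_j^{1+1/j})$. Thus its length is infinite, and its residual is not $O(k^{-1/2-\epsilon})$ for any $\epsilon>0$.

## 8 Concluding remarks

For a fixed definable averaged or proximal map with a fixed point, the residual eventually decays faster than $1/k$ in every norm on $\mathbb R^n$. The proof uses only nonexpansiveness, the damping condition A.4, semiconvexity of the distance, and the scaling behavior of definable curves.

The estimates are not uniform over instances. The threshold $s_0$ and the function $\varphi$ come from curve selection and are not explicit. Some dependence on the instance is unavoidable, by the horizon-dependent lower bound in [8]. Our results therefore complement the worst-case bounds of [20].

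Two questions remain open. The first is whether A.2 can be removed, that is, whether equivalence of $d$ with the Euclidean metric suffices. The second is whether Theorem 6.1 holds for random or asynchronous block updates, for which $D_h(k)$ need not be monotone in $k$.
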